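# The Price of Using Only the Sample Covariance in Differentially Private Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private ridge and graphical lasso estimators of Su, Guo and Zhang read the data only through the sample covariance matrix. We determine what algorithms of this kind can achieve, whatever noise mechanism they use. First, the factor $p^2$ in the known error bound for the private graphical lasso can be lowered to $\sqrt{\log p}$, and over a wide range of parameters no further. Second, the sample covariance is no longer sufficient under privacy. For well-conditioned Gaussian data in dimension $p$, reproducing every $(\epsilon,\delta)$-private algorithm on $m$ records from the sample covariance takes

$$\Theta\Big(m+p\min\Big\{m,\ \epsilon^{-1}\sqrt{m\min\{p,\log(1/\delta)\}}\Big\}\Big)$$

records. Third, at high privacy we find the exact leading constant, which is $1/\pi$ in natural units.

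## 1 Introduction

The precision matrix of a Gaussian vector encodes its conditional independence graph. It is often estimated from medical or financial records, whose owners must be protected.

Let $X$ be a $p\times n$ matrix with independent $\mathcal N(0,\Sigma)$ columns, let $S=XX^T/n$, and let $\Theta^*=\Sigma^{-1}$. The graphical lasso and the ridge estimator minimize, respectively,

$$-\log|\Theta|+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_1\qquad\text{and}\qquad-\log|\Theta|+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_F^2 \tag{1.1}$$

over positive definite $\Theta$. Here $\|\cdot\|_1$ is the entrywise $l_1$ norm.

Su, Guo and Zhang [1] make both estimators differentially private by adding Gaussian noise to $S$, as in [2, 3]. They call the resulting algorithms DP-AGL and DP-RP. Suppose that $\Theta^*$ has $s$ nonzero off-diagonal entries and that the records have norm at most $R$ (they take $R=1$). Their bound on the Frobenius error of DP-AGL is then of order

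$$\sqrt{\frac{s\log p}{n}}+\frac{R^2\,p^2\sqrt{s\log(1/\delta)}}{n\epsilon}. \tag{1.2}$$

They observe that only one step of the ADMM iteration touches the data, and they suggest that other privacy mechanisms could be used in that step. The step depends on the data only through $S$. This leads to the class of *covariance-only* algorithms, which contains input, output and objective perturbation of (1.1), as well as ADMM with fresh or adaptive noise. Without privacy the restriction to this class costs nothing, because $S$ is sufficient.

Lower bounds for all private algorithms are known for dense covariance matrices [4, 5, 6] and for sparse ones [7]. The worst-case release of $S$ under pure privacy was settled in [8]. These results do not measure the cost of the restriction to $S$. Canonne et al. [9] show that optimal private tests clamp the likelihood ratio record by record, which suggests that there is such a cost.

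The closest work is that of Zare Moayedi, Yassaee and Ebrahimi [10]. For small $\delta>0$, they show that privately generating $m$ Gaussian records takes $\widetilde\Theta(m+p\sqrt m/\epsilon)$ inputs. We use the same conditional resampling. However, we reproduce an algorithm that is already private, and this is cheaper than their lower bound when $m\ll\epsilon^{-2}$.

We prove three results. Suppose that the eigenvalues of $\Sigma$ lie in $[k,k^{-1}]$, and put

$$\kappa=R^2/k,\qquad L=\min\{p,\log(1/\delta)\}.$$

For fixed $k$ and the natural radius $R\asymp\sqrt p$, we have $\kappa\asymp p$.

1. The factor $p^2$ in (1.2) can be replaced by $\sqrt{\log p}$. Over a wide range of $s$ and $\delta$, no covariance-only estimator improves on the resulting rate, including its logarithms (Theorem 4.1).
2. To reproduce every private algorithm on $m$ records, covariance-only algorithms need a sample size of order exactly $m+\kappa\min\{m,\sqrt{mL}/\epsilon\}$. This covers both pure and approximate privacy (Theorem 4.4).
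3. In fixed dimension and for $m^{-1}\ll\epsilon\ll m^{-1/2}$, the sample size is asymptotic to $\kappa m/\pi$. A hardest task is to find the sign of one edge (Theorem 4.5).

Section 2 gives the definitions, and Section 3 constructs the simulating algorithms. Section 4 proves the three results, and Section 5 concludes.

## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. For a symmetric matrix $\Delta$ with positive and negative parts $\Delta_\pm$, let

$$\|\Delta\|_\diamond=\max\{\operatorname{tr}\Delta_+,\operatorname{tr}\Delta_-\}=\tfrac12\big(\|\Delta\|_*+|\operatorname{tr}\Delta|\big).$$

This is a norm, with $\|\Delta\|_2\le\|\Delta\|_\diamond$ and $\|\Delta\|_F\le\|\Delta\|_*\le2\|\Delta\|_\diamond$. Moreover,

$$\|P-P'\|_\diamond\le\max\{\operatorname{tr}P,\operatorname{tr}P'\}\qquad\text{for }P,P'\succeq0. \tag{2.1}$$

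Throughout, $\mathcal C=\{\Sigma:kI\preceq\Sigma\preceq k^{-1}I\}$, and

$$0<k<1,\qquad R^2\ge p/k,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le\epsilon^2 .$$

The condition on $R$ says that $\mathbb E\|x\|^2\le R^2$ throughout $\mathcal C$. Some results also use the following condition.

**Condition (A).** $k\le1/4$ and $L\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

### 2.1 Differential privacy

Two datasets are neighbors if they differ in one record. Put $\gamma=\delta/(e^\epsilon-1)$, so that $\gamma\le\sqrt\delta$. The usual definition of $(\epsilon,\delta)$-differential privacy [11] is equivalent to

$$\Pr(\mathcal M(X)\in E)+\gamma\le e^\epsilon\big(\Pr(\mathcal M(X')\in E)+\gamma\big) \tag{2.2}$$

for all events $E$ and all neighbors $X,X'$.

**Definition 2.1.** A *general algorithm* on $m$ records satisfies (2.2) on all of $\mathbb R^{p\times m}$. A *covariance-only algorithm* on $n$ records is a randomized map $\mathcal A$ on positive semidefinite matrices such that $X\mapsto\mathcal A(XX^T/n)$ satisfies (2.2) on datasets whose records have norm at most $R$.

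For neighbors in this ball, (2.1) gives $\|S-S'\|_\diamond\le R^2/n$. An algorithm that is private only on the ball becomes a general algorithm if the records are clipped first. As in [1], accuracy is measured on Gaussian samples. If $R^2\ge C(p+\log(m+n))/k$, clipping leaves these samples unchanged with high probability.

**Definition 2.2.** We say that $\mathcal A$ *$\eta$-simulates* $\mathcal M$ if, for every $\Sigma\in\mathcal C$, their output laws on independent $\mathcal N(0,\Sigma)$ records are within total variation distance $\eta$. Let $n^*_\eta(m)$ be the least $n$ such that every general algorithm on $m$ records is $\eta$-simulated by a covariance-only algorithm on $n$ records with the same $(\epsilon,\delta)$.

### 2.2 Sampling given the sample covariance

Let $W=XX^T$ and $\nu=n-m-p-1>2$. Let $Q_W$ be the conditional law, given $W$, of the matrix $Y$ formed by the first $m$ columns of $X$. The matrix $W-YY^T$ is Wishart and independent of $Y$. The Wishart density [12] therefore shows that $Q_W$ has density

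$$q_W(Y)=c_{n,m,p}\,|W-YY^T|^{\nu/2}\,|W|^{-(\nu+m)/2}\,\mathbf 1\{YY^T\prec W\}. \tag{2.3}$$

It does not depend on $\Sigma$. For invertible $A$, the map $Y\mapsto AY$ sends $Q_W$ to $Q_{AWA^T}$.

The density is continuously differentiable in $W$ and has locally bounded support, so we may differentiate its integrals against bounded functions. At $W=I$, with $V=I-YY^T$, the derivative of $\log q_W$ in a symmetric direction $H$ is

$$\sigma(H)=\frac\nu2\operatorname{tr}(HV^{-1})-\frac{\nu+m}2\operatorname{tr}H . \tag{2.4}$$

Finally, let $u$ have density proportional to $(1-\|u\|^2)^{\nu/2}$ on the unit ball of $\mathbb R^d$. Then $\|u\|^2\sim\mathrm{Beta}(d/2,\nu/2+1)$, so

$$\mathbb E\,uu^T=\frac{I}{\nu+d+2},\qquad \frac{\sqrt\nu\,u}{\sqrt{1-\|u\|^2}}\overset{d}{=}\sqrt\xi\,z, \tag{2.5}$$

where $z\sim\mathcal N(0,I_d)$ and $\xi=\nu/\chi^2_{\nu+2}$ are independent. We have $\mathbb E\xi=1$ and $\operatorname{Var}\xi=2/(\nu-2)$.

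## 3 Methods

We give two ways to simulate a general algorithm $\mathcal M$. The first inherits its privacy from $\mathcal M$. The second makes the resampled records private themselves.

### 3.1 Resampling followed by a private algorithm

> **Algorithm 1.** Input: $S\succ0$ and a general algorithm $\mathcal M$ on $m$ records.
> 1. Draw $Y\sim Q_{nS}$.
> 2. Output $\overline{\mathcal M}(S)=\mathcal M(Y)$.

On Gaussian data, $\overline{\mathcal M}$ has exactly the output law of $\mathcal M$. The next theorem bounds its privacy loss.

**Theorem 3.1.** *Let $\nu\ge p+8$. Fix an event $E$ and put $F(S)=\Pr(\overline{\mathcal M}(S)\in E)+\gamma$. For all $S,S'\succeq\mu I$ with $\mu>0$,*

$$F(S)\le F(S')\exp\Big\{\Big(1+C\sqrt{\epsilon+p/\nu}\Big)\frac{\epsilon m}{\pi\mu}\|S-S'\|_\diamond\Big\}. \tag{3.1}$$

*If also $m\le\nu$, then*

$$F(S)\le F(S')\exp\{C\epsilon m\|S-S'\|_F/\mu\}. \tag{3.2}$$

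*Proof.* Let $f(Y)=\Pr(\mathcal M(Y)\in E)+\gamma$. Changing one column of $Y$ changes $f$ by a factor of at most $e^\epsilon$. We may assume $f>0$, since otherwise $f\equiv0$.

This property of $f$ is preserved by $Y\mapsto AY$. Hence the derivative of $\log F$ at $S$ in a direction $\Delta$ has the form

$$D(H)=\mathbb E_f\,\sigma(H),\qquad H=S^{-1/2}\Delta S^{-1/2},$$

where $f$ has been composed with $(nS)^{1/2}$, $Y\sim Q_I$, and $\mathbb E_f[\,\cdot\,]=\mathbb E[f\,\cdot\,]/\mathbb Ef$. We will bound $D(H)$ and integrate along the segment from $S'$ to $S$.

*Step 1: splitting the score.* Since $V^{-1}=I+V^{-1}YY^T$, we have $\sigma(H)=\sum_{i=1}^m\sigma_i$, where

$$\sigma_i=\tfrac12\big(\nu\,y_i^THV^{-1}y_i-\operatorname{tr}H\big).$$

Condition on the columns other than $y_i$. They determine $V_i=V+y_iy_i^T$. By (2.3), $y_i=V_i^{1/2}u$, with $u$ as in (2.5) and $d=p$. Also $V^{-1}y_i=V_i^{-1/2}u/(1-\|u\|^2)$. Thus, conditionally,

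$$\sigma_i\overset d=\tfrac12(\xi z^TB_iz-\operatorname{tr}B_i),\qquad B_i=\tfrac12\big(V_i^{1/2}HV_i^{-1/2}+V_i^{-1/2}HV_i^{1/2}\big).$$

In particular, $\sigma_i$ has conditional mean zero.

Define $\psi(B)=\mathbb E|z^TBz-\operatorname{tr}B|$, which is a norm bounded by $\sqrt2\|B\|_F$. Put $\zeta=\sqrt{2/(\nu-2)}$. The conditional mean of $|\sigma_i|$ is at most $\frac12(\psi(B_i)+\zeta|\operatorname{tr}H|)$.

Let $\theta=e^\epsilon-1$. As a function of $y_i$, $f$ lies within $\frac\theta2\inf_{y_i}f$ of a constant, and the constant contributes nothing to $\mathbb E[f\sigma_i]$. Writing $\langle\cdot\rangle=m^{-1}\sum_i\mathbb E_f[\,\cdot\,]$, we obtain

$$|D(H)|\le\frac{\theta m}4\big(\langle\psi(B_i)\rangle+\zeta|\operatorname{tr}H|\big). \tag{3.3}$$

In an eigenbasis of $V_i$, each entry of $B_i$ is the corresponding entry of $H$ times a factor of at least one. This gives the inequality below, and direct expansion gives the identity:

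$$\|B_i-H\|_F^2\le\|B_i\|_F^2-\|H\|_F^2,\qquad \|B_i\|_F^2=\tfrac12\|H\|_F^2+\tfrac12\operatorname{tr}(HV_iHV_i^{-1}). \tag{3.4}$$

*Step 2: rank-one directions.* Let $H=ww^T$ with $\|w\|=1$. Put $a_i=w^TV_iw$ and $b_i=w^TV_i^{-1}w$, so that $a_ib_i\ge1$. By (3.4),

$$\psi(B_i)\le\sqrt{2a_ib_i},\qquad\psi(B_i-H)\le\sqrt{a_ib_i-1}.$$

Let $a=\langle a_i\rangle$ and $b=\mathbb E_f\,w^TV^{-1}w$. The latter is finite because the score is integrable, and $b\ge\langle b_i\rangle$. Put $r=\sqrt{ab}$. The Cauchy–Schwarz inequality gives $r\ge\langle\sqrt{a_ib_i}\rangle\ge1$.

By (2.4), $2D(H)=\nu b-\nu-m$. Since $\sqrt2+\zeta\le2$, (3.3) gives

$$\nu b\le\nu+m+\theta mr\le ne^\epsilon r. \tag{3.5}$$

Next let $N=\nu+p+2=n-m+1$. By (2.5), the conditional mean of $(w^Ty_i)^2$ under $Q_I$ is $a_i/N$. Hence $\langle(w^Ty_i)^2\rangle\ge e^{-\epsilon}a/N$, and

$$1=a+(m-1)\langle(w^Ty_i)^2\rangle\ge e^{-\epsilon}an/N .$$

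Together with (3.5), this gives $r^2\le e^{2\epsilon}(N/\nu)r$. Therefore $r\le r_0:=e^{2\epsilon}N/\nu$, and $r_0^2-1\le C(\epsilon+p/\nu)$.

The function $\sqrt{ab-1}$ is concave on $\{a>0,\ ab\ge1\}$, since it is the square root of a $2\times2$ positive semidefinite determinant. Jensen's inequality now gives

$$\langle\psi(B_i-H)\rangle\le\sqrt{r_0^2-1}. \tag{3.6}$$

*Step 3: general directions.* The map $H\mapsto B_i-H$ is linear. Applying (3.6) to the spectral decomposition of $H$ and using (3.3),

$$|D(H)|\le\frac{\theta m}4\Big(\psi(H)+C\sqrt{\epsilon+p/\nu}\,\|H\|_*\Big).$$

If $\|H\|_\diamond\le1$, then $H$ is a convex combination of matrices $ww^T-w'w'^T$, where $w\perp w'$ and each is a unit vector or zero. For two unit vectors,

$$\psi(ww^T-w'w'^T)=\mathbb E|z_1^2-z_2^2|=2(\mathbb E|z_1|)^2=4/\pi .$$

If one of them is zero, the value is no larger, by Jensen's inequality. Thus $\psi(H)\le\frac4\pi\|H\|_\diamond$. By (2.1), $\|H\|_\diamond\le\|\Delta\|_\diamond/\mu$. Since $\theta\le\epsilon(1+\epsilon)$, this proves (3.1).

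If $m\le\nu$, then $n\le3\nu$, and (3.5) shows that $\mathbb E_fV^{-1}\preceq CI$. Since $V\preceq V_i\preceq I$, (3.4) gives $\langle\|B_i\|_F^2\rangle\le C\|H\|_F^2$. Also $\zeta|\operatorname{tr}H|\le\sqrt2\|H\|_F$. Now (3.3) yields (3.2). ∎

**Remark.** For independent records, bounds in terms of $\epsilon m$ times a total variation distance are due to Karwa and Vadhan [13]. They apply to independent draws from $\mathcal N(0,S)$, but such draws do not have the law of a Gaussian sample once $S$ is averaged out. The columns under $Q_{nS}$ are dependent, and Theorem 3.1 allows $m/n\to1$.

### 3.2 Private resampling

Let $\mathcal S=\{S:S\succeq kI/4\}$, and let $\Pi$ be the Frobenius projection onto $\mathcal S$.

For pure privacy we give $q_W$ heavier tails, in the manner of Huber's loss. Suppose that $m\ge176^2p$ and $\nu\ge3m$. Put $\rho=m/(m+\nu)$, and write the eigenvalues of $W^{-1}YY^T$ as $\rho e^{x_1},\dots,\rho e^{x_p}$. Then (2.3) reads

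$$q_W(Y)\propto|YY^T|^{-m/2}\exp\Big(-\sum_jv(x_j)\Big),\qquad v(x)=-\frac m2x-\frac\nu2\log\frac{1-\rho e^x}{1-\rho}, \tag{3.7}$$

with $v=\infty$ when $\rho e^x\ge1$. Let $\omega=\sqrt{p/m}$. Let $\tilde v$ agree with $v$ on $[-176\omega,176\omega]$ and continue along the tangent lines outside this interval. Let $\tilde q_W$ be the probability density obtained by putting $\tilde v$ in (3.7).

> **Algorithm 2.** Input: $S\succeq0$.
> 1. If $\log(1/\delta)<p$, add Laplace noise of scale $2R^2/(n\epsilon)$ to the smallest eigenvalue of $S$. If the result is at least $k/2$, output $Y\sim Q_{n\Pi(S)}$. Otherwise output $Y=0$.
> 2. If $\log(1/\delta)\ge p$, output $Y$ with density proportional to
> $$h_S(Y)=\inf_{S'\in\mathcal S}\exp\Big(\frac{n\epsilon}{4R^2}\|S-S'\|_*\Big)\,\tilde q_{nS'}(Y).$$

**Theorem 3.2.** *Assume (A), $m\ge CL$ and $n\ge C(m+\kappa\sqrt{mL}/\epsilon)$. Then Algorithm 2 is an $(\epsilon,\delta)$-private covariance-only algorithm. For every $\Sigma\in\mathcal C$, its output is within total variation distance $1/10$ of $m$ independent $\mathcal N(0,\Sigma)$ records.*

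Case 1 is a version of the sampler of [10] for the ball. We include its proof to avoid extra logarithms. The infimum in case 2 is the extension device of Borgs, Chayes, Smith and Zadik [14].

*Proof.* The hypotheses give $\nu\ge8m$ and $n\ge Cp$. In particular, on Gaussian data $S\succeq3kI/4$ with probability at least $0.99$.

*Case 1: $L=\log(1/\delta)$.* Under $Q_I$, let $y^T$ be the first row of $Y$ and let $Y_0$ contain the other rows. The vector $u=(I-Y_0^TY_0)^{-1/2}y$ satisfies $|V|=|I-Y_0Y_0^T|(1-\|u\|^2)$. It is therefore distributed as in (2.5) with $d=m$. Cramer's rule gives $(V^{-1})_{11}=1/(1-\|u\|^2)$. By rotation invariance, for every unit vector $w$,

$$\sigma(ww^T)\overset d=\tfrac12(\xi\chi_m^2-m),$$

with $\xi$ and $\chi_m^2$ independent.

We have $\mathbb E\xi^j=\prod_{i=0}^{j-1}\nu/(\nu-2i)$ for integers $j\le\nu/4$, so $\|\xi\|_{L^{2L}}\le2$. The standard bound $\|\chi_d^2-d\|_{L^q}\le C\sqrt{dq}$, valid for $2\le q\le d$, then gives $\|\xi-1\|_{L^L}\le C\sqrt{L/\nu}$. Hence the $L$-th moment norm of $\sigma(ww^T)$ is at most $C\sqrt{mL}$. By linearity and Hölder's inequality,

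$$|\mathbb E[\mathbf 1_E\,\sigma(H)]|\le C\sqrt{mL}\,\|H\|_*\,Q_I(E)^{1-1/L}\le eC\sqrt{mL}\,\|H\|_*\,(Q_I(E)+\delta).$$

Integrating along a segment gives $Q_{nS}(E)+\delta\le e^{\epsilon/2}(Q_{nS'}(E)+\delta)$ for neighbors with $S,S'\in\mathcal S$. The eigenvalue test is $\epsilon/2$-private, so composition proves privacy for such neighbors.

If one of two neighbors lies outside $\mathcal S$, both have smallest eigenvalue at most $k/3$. Both then pass the test with probability at most $e^{-n\epsilon/(12\kappa)}\le\delta$, and privacy follows from that of the test.

If $S\succeq3kI/4$, the test fails with probability at most $e^{-n\epsilon/(8\kappa)}$. This proves accuracy.

*Case 2: $L=p$.* The function $v$ is convex, $v(0)=v'(0)=0$, and $m/8\le v''\le14m$ on $[-1,1]$. Hence $\tilde v\le v$ and $|\tilde v'|\le\Lambda:=C\sqrt{mp}$. Moreover,

$$\tilde v\le7p\ \text{ on }[-\omega,\omega],\qquad \tilde v(\pm t\omega)\ge11pt\ \text{ for }t\ge176 .$$

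The measure $|YY^T|^{-m/2}dY$ is invariant under $Y\mapsto AY$, so the normalizing constant of $\tilde q_W$ does not depend on $W$. By the usual eigenvalue Jacobian [12], the unordered $x_j$ have density proportional to

$$\exp\Big(-\sum_j\tilde v(x_j)\Big)\prod_{i<j}2\sinh\frac{|x_i-x_j|}2 .$$

This is integrable, because the product is at most $\exp(\frac p2\sum_j|x_j|)$.

Fix $x_2,\dots,x_p$ and integrate the factors that involve $x_1$. We use $x\le2\sinh(x/2)\le xe^{x/2}$ for $x\ge0$. The average of $\log|x_1-x_j|$ over $x_1\in[-\omega,\omega]$ is at least $\log(\omega/e)$. By Jensen's inequality, the whole integral is therefore at least $2\omega e^{-7p}(\omega/e)^{p-1}$. The part where $|x_1|=\max_j|x_j|>176\omega$ is at most

$$2\omega\int_{176}^\infty e^{-11pt}(2t\omega e^t)^{p-1}\,dt .$$

The ratio of the two is at most $\int_{176}^\infty e^{-pt}dt$. By symmetry, $\max_j|x_j|>176\omega$ has probability at most $e^{-176p}$ under $\tilde q_W$.

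Off this event, $\tilde v(x_j)=v(x_j)$ for all $j$. There $\tilde q_W\le q_W$, because $\tilde v\le v$ makes the normalizing integral larger. So the two laws are within total variation distance $e^{-176p}$.

It remains to prove privacy. If $W\preceq W''$, each ordered $x_j$ decreases in passing from $W$ to $W''$. The total decrease is

$$\log|W''|-\log|W|\le\operatorname{tr}\big(W^{-1}(W''-W)\big).$$

For $S,S'\in\mathcal S$, compare both matrices with $S+(S'-S)_+$. This gives

$$|\log\tilde q_{nS}-\log\tilde q_{nS'}|\le\frac{4\Lambda}k\|S-S'\|_*\le\frac{n\epsilon}{4R^2}\|S-S'\|_* .$$

It follows that $h_S=\tilde q_{nS}$ for $S\in\mathcal S$, which completes the proof of accuracy. For all neighbors, the definition of $h_S$ gives $|\log h_S-\log h_{S'}|\le\epsilon/2$. Normalizing at most doubles this bound, so the algorithm is $(\epsilon,0)$-private. ∎

## 4 Theoretical analysis

### 4.1 The ridge estimator and the graphical lasso

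Let $\mathcal G(s)$ be the set of precision matrices with inverse in $\mathcal C$ and at most $s$ nonzero off-diagonal entries. We take $s\ge p$, because the diagonal must be estimated too.

DP-AGL and DP-RP minimize (1.1) with $S$ replaced by $\widetilde S=S+G$. The matrix $G$ is symmetric, with independent $\mathcal N(0,\beta^2)$ entries on and above the diagonal, where $\beta=2R^2\sqrt{\log(1.25/\delta)}/(n\epsilon)$. Put $\beta_n=k^{-1}n^{-1/2}+\beta$.

**Theorem 4.1.** *Assume (A) and $p\le s\le p^2$. Let $\ell=\min\{L,\ \log(ep/L),\ \log(ep^2/s)\}$.*

*(a) For every covariance-only estimator $\widehat\Theta$ there is $\Theta^*\in\mathcal G(s)$ such that, with probability at least $1/2$,*

$$\|\widehat\Theta-\Theta^*\|_F\ge\frac ck\min\Big\{1,\ \sqrt{\frac{s\log(ep^2/s)}n}+\frac{\kappa\sqrt{sL\ell}}{n\epsilon}\Big\}.$$

*(b) Let $\delta>0$ and $\Theta^*\in\mathcal G(s)$. Each of the following holds with probability at least $0.99$.*

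- *DP-AGL with $\lambda=C\beta_n\sqrt{\log p}$ has error at most $C\lambda\sqrt s/k^2$, provided $\lambda\sqrt s\le ck^3$.*
- *DP-RP with $0<\lambda\le1/n$ has error at most $Cp\beta_n/k^2$, provided $p\beta_n\le ck$.*

Fix $k$ and $\alpha>0$, and suppose that $s\le p^{2-\alpha}$ and $\alpha\log p\le\log(1/\delta)\le p^{1-\alpha}$. Then $\ell\asymp\log p$. The covariance-only minimax rate is therefore

$$\sqrt{\frac{s\log p}n}+\frac{R^2\sqrt{s\log p\,\log(1/\delta)}}{n\epsilon}$$

whenever this quantity is small, and DP-AGL attains it. In the same sense, DP-RP is optimal for $s=p^2$ and $\log(1/\delta)\le p$.

Part (b) is routine. It combines the argument of Rothman et al. [15] with an entrywise bound on the noise, as in [16]. Part (a) rests on two lemmas. Fix a covariance-only algorithm $\mathcal A$ and an event $E$, and put $g(W)=\Pr(\mathcal A(W/n)\in E)+\gamma$.

**Lemma 4.2.** *Let $n>p$, $W\succeq0$ and $\operatorname{tr}W\le(n-1)R^2$. If $\|x\|,\|y\|\le R$, then $g(W+xx^T)\le e^\epsilon g(W+yy^T)$.*

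*Proof.* Write $W=ZZ^T$ with $Z$ of size $p\times(n-1)$. Every real symmetric matrix is orthogonally similar to one with constant diagonal [17]. So for some orthogonal $O$, all columns of $ZO$ have squared norm $\operatorname{tr}W/(n-1)\le R^2$. Apply (2.2) to the neighbors $(ZO,x)$ and $(ZO,y)$. ∎

The second lemma combines this fact with coupling and group privacy, as in [18]. Write $P_\Sigma(E)$ for the probability that $\mathcal A$ outputs a point of $E$ on $\mathcal N(0,\Sigma)$ data.

**Lemma 4.3.** *Assume (A). Let $kI\preceq\Sigma,\Sigma'\preceq2kI$, where $\Sigma-\Sigma'$ has rank at most two and spectral norm at most $kt$. Then*

$$P_{\Sigma'}(E)\le\exp(4+100\,\epsilon nt/\kappa)\,\big(P_\Sigma(E)+\gamma\big)+e^{-p/8}.$$

*Proof.* Let $Z$ be a standard Gaussian $p\times n$ matrix. Couple the samples as

$$X=\Sigma^{1/2}Z,\qquad X'=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}Z .$$

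Then $X'-X$ has rank at most two and norm at most $\sqrt{2k}\,t\|Z\|_2$. Recall that $\Pr(\|Z\|_2>\sqrt n+\sqrt p+u)\le e^{-u^2/2}$ [19]. So outside an event of probability $e^{-p/8}$, we have $\|Z\|_2\le\frac52\sqrt{\max\{n,p\}}$ and

$$\|X\|_2^2,\ \|X'\|_2^2\le12.5\,k\max\{n,p\}.$$

We work off this event. Note that (A) gives $R^2\ge16kp$. Let $W=XX^T$ and $W'=X'X'^T$.

If $n\le p$, choose an orthogonal $O$ such that $(X'-X)O$ has at most two nonzero columns. All columns of $XO$ and $X'O$ have norm at most $R$. Hence $g(W')\le e^{2\epsilon}g(W)$.

If $n>p$, then $\Delta=W'-W$ has rank at most four and norm at most $25ktn$. The matrix $W+\Delta_+=W'+\Delta_-$ has trace at most $12.5kn(p+4)\le(n-1)R^2$, as $p\ge20$. Together, $\Delta_+$ and $\Delta_-$ are sums of at most $K=4+100tn/\kappa$ matrices $xx^T$ with $\|x\|\le R$. Add the terms of $\Delta_+$ one at a time, and then remove those of $\Delta_-$. Lemma 4.2 applies at each step, so $g(W')\le e^{\epsilon K}g(W)$.

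Taking expectations proves the lemma. ∎

*Proof of Theorem 4.1.* (a) We use graphs made of stars, because a star has rank two however many edges it has.

Let $N=\lceil e^{64+\ell/2}\rceil$, $r=\lceil c_1L/\ell\rceil$ and $J=\frac r4\log N$. Take $c_1$ small and then $C_0$ large. The definition of $\ell$ gives

$$16\le J\le L/2,\qquad rN\le\lfloor p/2\rfloor,\qquad p^2/N\ge cs .$$

Consider the positions $(i,j)$ with $i\le p/2<j$. A *cell* is a set of $N$ positions in one row, and a *group* is a set of $r$ disjoint cells in one row. By the display, we can choose $h$ disjoint groups with $cs\le hr\le s/2$.

Choose one position in each cell, uniformly and independently, and let $A$ be the adjacency matrix of the resulting graph. Each group contributes a star with $r$ edges. For $0<t\le1/(4\sqrt s)$, set

$$\Theta^*=k^{-1}\big(\tfrac34I+tA\big).$$

Then $\Theta^*\in\mathcal G(s)$ and $kI\preceq\Sigma\preceq2kI$. Both statements remain true if a star is deleted. Deleting a star changes $\Sigma$ by a matrix of rank at most two and norm at most $4kt\sqrt r$.

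Decode each cell by the position of its largest entry in $\widehat\Theta$. Call a star *recovered* if at least half of its cells are decoded correctly. If the data are generated with that star deleted, the output is independent of its positions. It is then recovered with probability at most $2^rN^{-r/2}\le e^{-J}$. Also $\gamma\le e^{-J}$.

Apply Lemma 4.3 for each choice of positions and average. With the star present, the recovery probability is at most

$$2\exp(4-J+400\,\epsilon nt\sqrt r/\kappa)+e^{-p/8}.$$

This is at most $1/4$ whenever

$$t\le t_1:=\frac{\kappa J}{800\sqrt r\,n\epsilon},\qquad\text{and we have}\quad t_1\ge\frac{c\kappa\sqrt{L\ell}}{n\epsilon}.$$

By Markov's inequality, with probability at least $1/2$, at least half of the stars are not recovered. Then at least $hr/4$ cells are wrong. Each wrong cell adds at least $t^2/(2k^2)$ to the squared error, so the error is at least $ct\sqrt s/k$. Taking $t=\min\{t_1,1/(4\sqrt s)\}$ gives the privacy term.

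For the other term, repeat the construction with $r=1$ and $N=\lceil e^{64}(ep^2/s)^{1/2}\rceil$. The Kullback–Leibler divergence between the samples with and without one edge is at most $Cnt^2$. By Fano's inequality, a cell is decoded correctly with probability at most $(Cnt^2+\log2)/\log N$. This is at most $1/4$ for $t\le c\sqrt{(\log N)/n}$. The larger of the two lower bounds proves (a).

(b) Bernstein's inequality and the Gaussian tail bound give $\max_{i,j}|\widetilde S_{ij}-\Sigma_{ij}|\le\lambda$ with the stated probability. Let $\|\Delta\|_F\le k/2$. Between $\Theta^*$ and $\Theta^*+\Delta$, the Hessian of $-\log|\Theta|$ is at least $k^2/4$. Off the support of $\Theta^*$, the penalty dominates the linear term. The objective therefore increases by at least

$$\frac{k^2}8\|\Delta\|_F^2-2\lambda\sqrt{p+s}\,\|\Delta\|_F .$$

This is positive when $\|\Delta\|_F=17\lambda\sqrt{p+s}/k^2\le k/2$. By convexity, the minimizer exists and lies within that radius.

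For DP-RP, Markov's inequality gives $\|\widetilde S-\Sigma\|_F\le Cp\beta_n\le k/2$. Hence $\|\widetilde S^{-1}-\Theta^*\|_F\le Cp\beta_n/k^2$. The ridge solution maps an eigenvalue $x\ge k/2$ of $\widetilde S$ to the positive root of $1/y=x+2\lambda y$. This root is within $2\lambda/x^3$ of $1/x$, and the claim follows. ∎

### 4.2 The cost of simulating an arbitrary private algorithm

We now compare covariance-only and general algorithms over all tasks.

**Theorem 4.4.** *Assume (A) and $m\epsilon\ge C_0$. Then, with absolute constants,*

$$n^*_{1/10}(m)\asymp m+\kappa\min\Big\{m,\ \frac{\sqrt{mL}}\epsilon\Big\}.$$

In particular, some tasks need $O(1/\epsilon)$ records in general and $\Omega(p/\epsilon)$ records through $S$.

*Proof.* *Upper bound.* If $m\ge CL/\epsilon^2$, run $\mathcal M$ on the output of Algorithm 2 and apply Theorem 3.2.

Otherwise take $n=\lceil C\kappa m\rceil$ and output $\overline{\mathcal M}(\Pi(S))$. The projection $\Pi$ is a contraction in Frobenius norm, so (3.2) gives (2.2). The simulation error is at most $\Pr(S\notin\mathcal S)\le0.01$.

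*Lower bound.* Put

$$J=c_1\min\{L,m\epsilon\},\qquad t=C_1\Big(\sqrt{\frac Jm}+\frac J{m\epsilon}\Big).$$

Choose $C_1$ large, then $c_1\le1/32$ so small that $t\le1$, and then $C_0$ so large that $J\ge12$. Normalized random sign vectors show that there are $N=\lceil e^J\rceil$ unit vectors $v_a$ with $|v_a^Tv_b|\le1/2$ for $a\ne b$. Let $\Sigma_a=k(I+tv_av_a^T)$.

Let $T_b$ count the records with $(v_b^Tx_i)^2>k$. Let $\mathcal M$ output $b$ with probability proportional to $e^{\epsilon T_b/2}$. This exponential mechanism is $(\epsilon,0)$-private [11].

Under $\Sigma_a$, the variance of $v_a^Tx$ is $k(1+t)$, and that of every other $v_b^Tx$ is at most $k(1+t/4)$. Hence $\mathbb ET_a-\mathbb ET_b\ge ctm$. By Hoeffding's inequality, $\mathcal M$ fails to output $a$ with probability at most

$$2Ne^{-ct^2m}+Ne^{-c\epsilon tm}\le0.1 .$$

A simulator must therefore output $a$ with probability at least $0.8$ under $\Sigma_a$. Under $kI$, some $a$ has probability at most $e^{-J}$. Since $\gamma\le e^{-J}$, Lemma 4.3 gives

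$$0.8\le2\exp(4-J+100\,\epsilon nt/\kappa)+0.1 .$$

Consequently

$$n\ge\frac{\kappa J}{200\,\epsilon t}\ge c\kappa\min\Big\{m,\frac{\sqrt{mJ}}\epsilon\Big\}\ge c\kappa\min\Big\{m,\frac{\sqrt{mL}}\epsilon\Big\}.$$

In the last step, if $J=c_1m\epsilon$ we use $\sqrt{mJ}/\epsilon\ge\sqrt{c_1}\,m$.

If $m\epsilon^2\le L$, this already gives $n\ge cm$. Otherwise $t\le2C_1\sqrt{J/m}$. The divergence of $\mathcal N(0,\Sigma_a)$ from $\mathcal N(0,kI)$ is at most $t^2/4$. Fano's inequality gives $0.8J\le nt^2/4+\log2$, and again $n\ge cm$. ∎

### 4.3 The exact constant at high privacy

**Theorem 4.5.** *Fix $p\ge4$, $k$, $R$ and $\eta>0$. Let $m\to\infty$ with $m\epsilon\to\infty$, $m\epsilon^2\to0$ and $0\le\delta\le\epsilon^2$. Then*

$$(1-C\sqrt\eta)\,\frac\kappa\pi\le\liminf\frac{n^*_\eta(m)}m\le\limsup\frac{n^*_\eta(m)}m\le\frac\kappa\pi .$$

*Proof.* *Upper bound.* We use (3.1), and replace $\Pi$ by a map that is nearly a contraction for $\|\cdot\|_\diamond$. Fix $0<\alpha<1/2$ and let

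$$n=\Big\lceil\frac{(1+\alpha)^2}{(1-\alpha)^2}\cdot\frac{\kappa m}\pi\Big\rceil .$$

Since $\kappa>4>\pi$, we have $\nu\to\infty$.

Add symmetric Laplace noise of scale $2pR^2/(\alpha n\epsilon)$ to the entries of $S$, and project onto the matrices $\succeq kI$. The result $S_0$ is $(\alpha\epsilon,0)$-private. Since $n\epsilon\to\infty$, $S_0-S\to0$ in probability, uniformly over $\mathcal C$. Define

$$T(S)=S_0+\phi(\|S-S_0\|_\diamond)(S-S_0),\qquad\phi(r)=\min\{1,\ \alpha\max\{0,\log(\alpha k/r)\}\},$$

with $\phi(0)=1$. The simulator outputs $\overline{\mathcal M}(T(S))$.

Since $\phi=1$ near zero, $T(S)=S$ with probability tending to one. So the simulation error tends to zero.

Now fix $S_0$. Since $\phi(r)=0$ for $r\ge\alpha k$, we always have $T(S)\succeq(1-\alpha)kI$. Since $0\le\phi\le1$ and $|r\phi'(r)|\le\alpha$, the map $T$ is $(1+\alpha)$-Lipschitz for $\|\cdot\|_\diamond$. For neighbors and large $m$, the exponent in (3.1) is therefore at most

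$$(1+o(1))\,\frac{1+\alpha}{1-\alpha}\cdot\frac{\kappa m}{\pi n}\,\epsilon\le(1-\alpha)\epsilon .$$

Integrating over $S_0$ gives (2.2). Finally let $\alpha\to0$.

*Lower bound.* We may assume that $\eta$ is small. Put $\tau=\sqrt\eta$ and $t=2\pi\tau/(m\epsilon)$, which tends to zero. Let

$$\Sigma_\pm=k(I+tv_\pm v_\pm^T),\qquad v_\pm=(e_1\pm e_2)/\sqrt2 .$$

These lie in $\mathcal C$ for large $m$. Their inverses have the single edge $\{1,2\}$, with opposite signs.

Let $U$ count the records whose first two coordinates have the same sign. Let $\mathcal M$ add Laplace noise of scale $1/\epsilon$ to $U-m/2$ and output the sign. A record is counted with probability

$$\frac12\pm\frac1\pi\arcsin\frac t{2+t}.$$

Since $m\epsilon^2\to0$, we have $\epsilon(U-m/2)\to\pm\tau$ in probability. The error probability of $\mathcal M$ thus tends to $e^{-\tau}/2$. For the event $E=\{+\}$, every $\eta$-simulator satisfies

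$$P_{\Sigma_+}(E)\ge1-\tfrac12e^{-\tau}-\tau^2-o(1),\qquad P_{\Sigma_-}(E)\le\tfrac12e^{-\tau}+\tau^2+o(1). \tag{4.1}$$

As $t\to0$, this forces $n\to\infty$.

Couple the samples as $X_\pm=\Sigma_\pm^{1/2}Z$, and let $W_\pm=X_\pm X_\pm^T$. Then

$$W_\pm=n\big(kI+o_P(1)\big),\qquad \Delta:=W_+-W_-=nkt\big(v_+v_+^T-v_-v_-^T+o_P(1)\big).$$

With probability tending to one, we can write $\Delta_+=\sum_{j\le K}x_jx_j^T$ and $\Delta_-=\sum_{j\le K}y_jy_j^T$, where all vectors have norm at most $R$ and

$$K\le(1+o(1))\,nt/\kappa+p .$$

Starting from $W_-$, exchange $y_jy_j^T$ for $x_jx_j^T$, one pair at a time. The common part in each exchange is $n(kI+o_P(1))$, and $kp<R^2$. So Lemma 4.2 applies at every step, and

$$P_{\Sigma_+}(E)\le\exp\big((1+o(1))\,\epsilon nt/\kappa+p\epsilon\big)\big(P_{\Sigma_-}(E)+\gamma\big)+o(1).$$

Both $p\epsilon$ and $\gamma$ tend to zero. Comparing with (4.1),

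$$\liminf\frac{2\pi\tau n}{\kappa m}\ge\log\frac{2-e^{-\tau}-2\tau^2}{e^{-\tau}+2\tau^2}=2\tau-O(\tau^2).$$

This proves the theorem. ∎

**Remark.** The constant $1/\pi$ in (3.1) is best possible. A smaller one would bring the upper bound of Theorem 4.5 below its lower bound.

## 5 Conclusion

With suitable tuning, and in the ranges stated after Theorem 4.1, the two estimators of [1] are rate-optimal among all private algorithms that use only the sample covariance. Changing the noise mechanism inside ADMM cannot improve their rates. Any further gain must come from processing the individual records, and Theorems 4.4 and 4.5 determine the largest such gain over all tasks.

Our lower bounds concern covariance-only algorithms and are not claimed for all private estimators. We also do not claim that the pure-privacy case of Algorithm 2 runs in polynomial time.
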